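# Polynomial Smoothed Running Time of Exchange Heuristics for Kernel-2-means, Bisection and Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the smoothed running time of local search over partitions of $m$ objects into two clusters, for every initial partition and every pivot rule. If all dissimilarities are independent with densities at most $\phi$, a search moving at most $q$ objects at a time stops after $\phi m^{O(q)}$ expected steps. This gives polynomial bounds for SWAP in graph bisection and for $q$-FLIP in Max-Cut on complete graphs, for every fixed $q$. If instead points of $[0,1]^d$ receive Gaussian noise of deviation $\sigma$, then Hartigan's method with two clusters and FLIP for squared Euclidean Max-Cut stop after $\mathrm{poly}(m,d,1/\sigma)$ expected steps. The earlier bounds were quasi-polynomial for $q=2$ in the first model and exponential in $d$ in the second.

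## 1. The Problem

Kernel-$k$-means needs only a matrix of squared distances, and it can be run even if no Euclidean configuration has these distances. Kłopotek [13] examined this situation with the help of two facts. First, Gower's transform of a symmetric matrix with zero diagonal determines that matrix. Second, adding a constant to the off-diagonal entries shifts the kernel by a multiple of the centring matrix and does not change which clustering is better.

In [13] a constant is added to make the kernel Euclidean. We go the other way and subtract a constant until the quadratic form of the kernel vanishes at the current clustering. For two clusters, the clusterings of equal cost then lie on a quadric. We use this to study running time, which [13] does not consider.

An exchange heuristic moves a few objects between the clusters for as long as this improves the objective. Hartigan's method for $k$-means moves one object. SWAP for graph bisection exchanges two, and $q$-FLIP for Max-Cut moves up to $q$. Such heuristics can take exponentially many steps, even with two clusters [15, 20]. Smoothed analysis asks for the expected number of steps after a random perturbation of the input. Four questions arise.

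1. Are SWAP and 2-FLIP polynomial on complete graphs with independently perturbed weights?
2. Is $q$-FLIP polynomial in that model for fixed $q\ge3$?
3. Is FLIP for squared Euclidean Max-Cut polynomial on perturbed points of unrestricted dimension?
4. Is Hartigan's method with two clusters polynomial on such points?

For question 1, Chen, Guo, Vlatakis-Gkaragkounis and Yannakakis [7] proved a quasi-polynomial bound. Michel and Scott [17, Section 4] list questions 1 and 2 as open.

For question 3, Etscheid and Röglin [9] proved the bound $2^{O(d)}\mathrm{poly}(m,1/\sigma)$. Question 4 is the two-cluster case of a conjecture of Telgarsky and Vattani [21]. Manthey and van Rhijn [16] obtained $k^{12kd}\,\mathrm{poly}(m,k,d,1/\sigma)$ for $k$ clusters and raised the problem of removing the exponential factors.

We answer all four questions affirmatively. Sections 3 and 4 express the level sets of the objectives as quadrics. Section 5 shows that a long walk close to a quadric forces many linear conditions on its coefficients, and that these conditions come from a short list. Section 6 gives an example. Section 7 answers questions 3 and 4, and Section 8 answers questions 1 and 2.

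## 2. The Background

Lloyd's method has polynomial smoothed running time [2], but the proof uses the Voronoi structure of its clusters, which exchange heuristics lack.

For single flips with independent weights, Etscheid and Röglin [10] combined moves so that the objects at rest cancel, and then bounded the rank of the resulting linear forms. Angel, Bubeck, Peres and Wei [1] obtained a polynomial bound on complete graphs, later improved in [4]. We follow this rank method. Its usual difficulty is that the union bound pays for every move of a sequence, while only independent forms lower the probability. Our union bound pays only in proportion to the rank.

Completeness of the graph cannot be dropped from our result. On some sparse graphs, 3-FLIP has smoothed executions of length $2^{\Omega(\sqrt m)}$ [17].

Several tools are borrowed.

- The transform is that of [11]. The additive constant goes back to Lingoes [14], and its harmlessness for $k$-means also appears in [19].
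- Turning a ratio into a difference is Dinkelbach's device [8].
- Lemma 2 is a weak form of the Kneser theorem for products of codes of Mirandola and Zémor [18]. We prove it directly.
- The basis exchange in Lemma 3 is that of barycentric spanners [3]. Counting objects by recording a few steps of a search is in the spirit of Kleitman and Winston [12].
- Rounding the cluster sums to a grid in low dimension is taken from [9, 16].

## 3. Kernel-2-means and its exchange heuristics

Let $m\ge3$. A *state* is a vector $x\in\{0,1\}^m$, the indicator of the first cluster. We write $|x|=\mathbf 1^Tx$. A matrix is *hollow* if it is symmetric with zero diagonal, and $\langle A,B\rangle=\sum_{u,v}A_{uv}B_{uv}$.

Let $D$ be a hollow matrix, thought of as containing squared distances. The kernel-2-means cost, defined for $0<|x|<m$, and the weight of the cut are

$$J(x)=\frac{x^TDx}{2|x|}+\frac{(\mathbf 1-x)^TD(\mathbf 1-x)}{2(m-|x|)},\qquad \operatorname{cut}(x)=x^TD(\mathbf 1-x).$$

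If $D_{uv}=\|X_u-X_v\|^2$, then $J$ is the sum of squared distances of the points to their cluster centres. An *objective* $f$ is one of $J$, $\operatorname{cut}$ and $x^TDx$.

A *$q$-path* is a sequence of states in which consecutive states differ in at most $q$ coordinates. Let $T_q(f)$ be the largest number of steps of a $q$-path along which $f$ is strictly monotone. It bounds the running time for all initial states and pivot rules, even if they are chosen after the perturbation.

Hartigan's method is bounded by $T_1(J)$, SWAP by $T_2(\operatorname{cut})$, and $q$-FLIP by $T_q(\operatorname{cut})$. All constants hidden in $O(\cdot)$ are absolute.

## 4. Gower formulation of the level sets

Put $H=I-\mathbf 1\mathbf 1^T/m$ and $F=-\frac12HDH$. The first two parts of the following lemma are the facts used in [13, Sections 5 and 7].

**Lemma 1.** *Let $D$ be any hollow matrix.*

1. *$D_{uv}=F_{uu}+F_{vv}-2F_{uv}$. In particular, $A\mapsto HAH$ is injective on hollow matrices.*
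2. *Adding $2c$ to every off-diagonal entry of $D$ replaces $F$ by $F+cH$.*
3. *$J(x)=\operatorname{tr}F-x^TFx/x^THx$.*

*Proof.* The matrix $H$ fixes $e_u-e_v$, so $(e_u-e_v)^TF(e_u-e_v)=D_{uv}$. This is part 1. Part 2 follows from $H(\mathbf 1\mathbf 1^T-I)H=-H$.

By part 1, the first term of $J$ equals $\sum_ux_uF_{uu}-x^TFx/|x|$, and similarly for the second. Since $F\mathbf 1=0$, we have $(\mathbf 1-x)^TF(\mathbf 1-x)=x^TFx$. Part 3 now follows from $x^THx=|x|(m-|x|)/m$. ∎

Subtract $2\tau$ from the off-diagonal entries of $D$. The quadratic form of the new kernel, which is in general not Euclidean, is

$$p_\tau(x)=x^T(F-\tau H)x=(x^THx)\big(\operatorname{tr}F-\tau-J(x)\big).\tag{1}$$

We call $p_\tau$ the *level polynomial* of $J$. The first expression defines it on all states. For the other two objectives put $p_\tau=f-\tau$.

In all three cases, if $f$ varies by at most $\delta$ on a set of states, then $|p_\tau|\le m\delta$ on that set for a suitable $\tau$. Moreover, $x^THx=|x|-|x|^2/m$ on states, so

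$$p_\tau(x)=x^TGx+\kappa|x|^2+\ell(x).\tag{2}$$

Here $\kappa$ is a number and $\ell$ is affine. The matrix $G$ equals $F$, $-D$ or $D$, respectively, and does not depend on $\tau$.

## 5. Connected sets of states close to a quadric

Throughout this section we fix:

- an integer $q\ge1$;
- a multiple $\rho_0$ of 4 with $64\le\rho_0\le320q$;
- a set $\Omega$ of states, membership in which depends only on $|x|$.

A set of states is *connected* if any two of its elements are joined by a $q$-path inside it. Put

$$L=2^{\rho_0}\,10^{\lceil\log_2m\rceil}\le m^{O(q)}.$$

For a state $x$, let $\hat x=(1,x)\in\mathbb R^{m+1}$ and $v(x)=\hat x\hat x^T$. Every polynomial of degree at most two is a linear function of $v(x)$. The *affine rank* and the *quadratic rank* of a set $S$ are

$$\rho(S)=\dim\operatorname{span}\{\hat x:x\in S\},\qquad r(S)=\dim\operatorname{span}\{v(x):x\in S\}.$$

Clearly $\rho\le r\le\rho^2$. Translating all states by one vector preserves the linear dependencies among the $\hat x$ and among the $v(x)$. If adding a state raises $\rho$, it also raises $r$. Hence $r-\rho$ is monotone under inclusion.

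We first show that if $r-\rho$ is small, then all but a few states lie in a small affine subspace.

**Lemma 2.** *Let $S^\circ$ consist of those $x\in S$ for which $v(x)$ is a linear combination of the $v(y)$, $y\in S\setminus\{x\}$. Then*

$$|S\setminus S^\circ|\le r(S),\qquad \rho(S^\circ)\le2\big(r(S)-\rho(S)\big).$$

*Proof.* Choose $B\subseteq S$ such that $v(B)$ is a basis of the span of $v(S)$. For each $z\in S\setminus B$ there is a dependency $\sum\lambda_xv(x)=0$, unique up to scale, whose support $C_z$ satisfies $z\in C_z\subseteq B\cup\{z\}$. These dependencies span all dependencies, so $S^\circ=\bigcup_zC_z$. In particular $S\setminus S^\circ\subseteq B$, which is the first claim.

Start with $Y=\emptyset$. As long as some $C_z$ raises the affine rank of $Y$, add it to $Y$. At the end $\rho(Y)=\rho(S^\circ)$. At every stage $r(Y)=|Y\cap B|$.

Consider one addition. Let $Z=C_z\setminus Y$, and let $j\ge1$ be the increase of $\rho$. The increase of $r$ is $|Z|-1$.

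The affine functions vanishing on $Y$ restrict to a space $U$ of dimension $j$ on $Z$. All affine functions restrict to a space $V\supseteq U$ of dimension $\rho(Z)$. A product of two affine functions has degree at most two, so the dependency supported on $C_z$ gives

$$\sum_{x\in Z}\lambda_x\,g(x)h(x)=0\qquad(g\in U,\ h\in V).$$

All these $\lambda_x$ are nonzero. Thus $U$ and $V$ are orthogonal for a nondegenerate bilinear form on $\mathbb R^Z$, and $j+\rho(Z)\le|Z|$. In particular $Z$ has at least two points, so $\rho(Z)\ge\max(j,2)$. Therefore

$$|Z|-1\ge j+\max(j,2)-1\ge\tfrac32j.$$

Summing over the additions gives $r(Y)-\rho(Y)\ge\frac12\rho(S^\circ)$. Monotonicity of $r-\rho$ finishes the proof. ∎

Next we describe a search whose output can be encoded briefly. It is used only in the analysis.

Its input is a polynomial $p$ of degree at most two, a number $\varepsilon>0$, an affine subspace $\Pi$, and a state $x_0\in\Omega\cap\Pi$ with $|p(x_0)|\le\varepsilon$. Put $K=(m+1)^3$.

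The search keeps a list of *accepted* states and a subset $B$ of them such that $v(B)$ is a basis of the span of their $v$-images. For each $b\in B$ it stores an integer $k_b$ nearest to $Kp(b)/\varepsilon$. Initially the list and $B$ contain only $x_0$.

Accepted states $x$ are processed in order. For each of them, the search runs through the nonempty sets $T$ of at most $q$ coordinates in a fixed order. One *step* examines the state $y$ obtained by flipping $T$ in $x$:

1. If $y$ is already accepted or $y\notin\Omega$, do nothing.
2. Otherwise, if $v(y)=\sum_{b\in B}c_bv(b)$ with all $|c_b|\le m+1$, accept $y$ exactly when $|\sum c_bk_b|\le2K$.
3. In all other cases, accept $y$ exactly when $y\in\Pi$ and $|p(y)|\le\varepsilon$. On acceptance, store $k_y$ and update $B$. If $v(y)$ is outside the span of $v(B)$, add $y$ to $B$. If it is inside, put $y$ in place of the first $b$ with $|c_b|>m+1$.

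The search stops when $L$ states have been accepted or the list is exhausted.

In rule 2, the number $\frac\varepsilon K\sum c_bk_b$ differs from $p(y)$ by at most $\varepsilon$, because $|B|\le(m+1)^2$. Also, $y$ is then an affine combination of elements of $B$. So the search has two properties:

- Every accepted state lies in $\Omega\cap\Pi$ and satisfies $|p|\le3\varepsilon$.
- Every examined state of $\Omega\cap\Pi$ with $|p|\le\varepsilon$ is accepted.

A *trace* is an initial segment of the list of accepted states, for any input. Traces are connected. The *support* of a trace is the set of coordinates in which some state of it differs from $x_0$. Its *pattern* consists of the number $|x_0|$ and the sequence of vectors $x-x_0\in\{0,\pm1\}^m$. The pattern determines both ranks, but it does not list the values of $x_0$ outside the support.

**Lemma 3.** *The traces of quadratic rank at most $r$, over all inputs, have at most $m^{O(qr)}$ different patterns.*

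*Proof.* We first count the acceptances under rule 3. Let $\iota$ be the index of the lattice generated by $v(B)$ in the lattice of all integer matrices in its span. An integer lattice has covolume at least 1, and each $v(x)$ has Frobenius norm at most $m+1$. Hence $1\le\iota\le(m+1)^r$.

An exchange multiplies $\iota$ by $|c_b|>m+1$. An addition does not decrease $\iota$, since the old quotient group embeds in the new one. So there are at most $r$ exchanges, and at most $r$ additions counting $x_0$.

For each of these at most $2r$ events, record:

- the number of the step, which is at most $Lm^q$;
- the stored integer, which lies in $[-K,K]$;
- the values of $x_0$ on the flipped set $T$.

Record also $|x_0|$ and the length of the trace. There are $m^{O(qr)}$ possible records.

The record allows us to replay the search in terms of the vectors $x-x_0$. At a recorded step we compute $y-x_0$, accept it and update $B$.

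Consider an unrecorded step. If $T$ is not contained in the current support, then $y$ is outside the affine hull of $B$. Rule 2 does not apply, so $y$ is not accepted. If $T$ is contained in the support, we know $y-x_0$. Hence we know $|y|$ and the coefficients $c_b$, if they exist, and can carry out rules 1 and 2. If rule 3 applies, then $y$ is rejected, since the step is unrecorded.

The replay does not use $p$, $\varepsilon$ or $\Pi$. ∎

Call a trace, or its pattern, *critical* if its ranks satisfy

$$\rho\ge\rho_0,\qquad \tfrac98\rho\le r\le\rho_0\rho.$$

**Lemma 4.** *Let $p$ have degree at most two. Suppose that $|p|\le\varepsilon/(3m^2)$ on a connected subset of $\Omega$ with at least $L$ elements. Then $|p|\le\varepsilon$ on some critical trace.*

*Proof.* Assume there is no such trace. Put $\rho_i=2^i\rho_0$, $\varepsilon_i=3^{-i}\varepsilon$ and $L_i=10^i2^{\rho_0}$. We prove the following for $0\le i\le\lceil\log_2m\rceil$:

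> A connected set $S\subseteq\Omega$ with $\rho(S)\le\rho_i$, on which $|p|\le\varepsilon_i$, has fewer than $L_i$ elements.

For the last value of $i$ we have $\rho_i\ge m+1$, $\varepsilon_i\ge\varepsilon/(3m^2)$ and $L_i=L$. So this contradicts the hypothesis.

For $i=0$, some $\rho_0-1$ or fewer coordinates determine all the others on $S$. Hence $|S|\le2^{\rho_0-1}$.

Let $i\ge1$, and suppose $S$ is a counterexample. Run the search from a state of $S$, with tolerance $\varepsilon_i$ and with $\Pi$ the affine hull of $S$. If the list is exhausted, then all of $S$ has been accepted. So in any case at least $L_i$ states are accepted.

Let $R$ be the trace formed by the first $L_i$ of them. Then $|p|\le\varepsilon_{i-1}$ on $R$, and $\rho_0<\rho(R)\le\rho_i$.

We claim that $r(R)<\frac98\rho(R)$. Otherwise, take the shortest initial segment of $R$ with $\rho\ge\rho_0$ and $r\ge\frac98\rho$. If it has $\rho=\rho_0$, then $r\le\rho^2=\rho_0\rho$. If it has $\rho>\rho_0$, minimality gives $r<\frac98\rho+1\le\rho_0\rho$. In both cases it is critical, contrary to our assumption.

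Lemma 2 now gives

$$|R\setminus R^\circ|<\tfrac98\rho_i,\qquad \rho(R^\circ)<\tfrac14\rho_i.\tag{3}$$

Take a rooted spanning tree of $R$ whose edges join states at Hamming distance at most $q$. Take a closed walk that traverses each edge twice. It has $2(L_i-1)$ steps, so it contains nine segments of $2L_{i-1}$ steps with no step in common.

Each segment covers a subtree with more than $L_{i-1}$ vertices. By induction, this subtree has affine rank greater than $\rho_i/2$. By (3), it has more than $\rho_i/4$ vertices outside $R^\circ$. At least $\rho_i/4$ of these are not its top vertex.

A vertex can be a non-top vertex of at most two of the nine subtrees, because the edge to its parent is traversed twice. Therefore

$$9\cdot\tfrac14\rho_i\le2\,|R\setminus R^\circ|<\tfrac94\rho_i,$$

a contradiction. ∎

A critical pattern yields conditions that involve neither the level $\tau$ nor the placement of the objects outside the support. To obtain them we use Siegel's lemma [5, Lemma 2.9.1]. It states that $M$ homogeneous linear equations in $U>M$ unknowns, with integer coefficients of absolute value at most $C\ge1$, have a nonzero integer solution with entries of absolute value at most $(UC)^{M/(U-M)}$.

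**Lemma 5.** *To every critical pattern of affine rank $\rho$ one can assign $\lfloor\rho/32\rfloor$ linearly independent hollow integer matrices $A_i$ with the following property. If a polynomial of the form (2) has absolute value at most $\varepsilon$ on a trace with this pattern, then $|\langle A_i,G\rangle|\le m^{46}\varepsilon$ for all $i$.*

*Proof.* Choose $\lceil9\rho/8\rceil$ states of the trace with independent $v(x)$. Consider coefficients $\lambda_x$ on them satisfying

$$\sum\lambda_x=0,\qquad\sum\lambda_x(x-x_0)=0,\qquad\sum\lambda_x(|x|-|x_0|)^2=0.\tag{4}$$

This system depends only on the pattern. After discarding redundant equations, it has $M\le\rho+1$ equations, with coefficients bounded by $m^2$.

Apply Siegel's lemma $\lfloor\rho/32\rfloor$ times. After each application, delete an unknown that was nonzero in the solution. The solutions obtained are linearly independent.

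At every application $U-M\ge3\rho/32$, so $M/(U-M)\le11$. Also $U\le m^2$. Hence each solution has $\sum|\lambda_x|\le m^2(m^4)^{11}=m^{46}$.

For a solution $\lambda$, put

$$A=\sum\lambda_x(x-x_0)(x-x_0)^T=\sum\lambda_xxx^T.$$

The diagonal of $A$ is $\sum\lambda_xx=0$. The matrix $\sum\lambda_xv(x)$ is $A$ bordered by zeros, so independent solutions give independent matrices. Finally, (2) and (4) give $\sum\lambda_xp_\tau(x)=\langle A,G\rangle$. ∎

We now pass to random $D$. Fix an objective $f$ and a number $W\ge1$. Let $\mathcal B$ be an event of probability at least $1-2^{-m}$ on which $|f|\le W$ and $|\operatorname{tr}F|\le W$.

A pattern is *$\varepsilon$-realised* if $\mathcal B$ holds and, for some $|\tau|\le2W$, we have $|p_\tau|\le\varepsilon$ on some trace with this pattern.

**Lemma 6.** *Let $\Gamma\ge1$. Suppose that, for all $\varepsilon\in(0,1]$, each critical pattern of affine rank $\rho$ is $\varepsilon$-realised with probability at most $(\Gamma\varepsilon)^{\rho/\rho_0}$. Let $N$ be the largest number of states of a $q$-path in $\Omega$ along which $f$ is strictly monotone. Then*

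$$\mathbb E N\le W\,\Gamma\,m^{O(q\rho_0^2)}.$$

*Proof.* By Lemma 3, there are $m^{O(q\rho_0\rho)}$ critical patterns of affine rank $\rho$. So, for some $\Gamma_0=\Gamma m^{O(q\rho_0^2)}$, the probability that any critical pattern is $\varepsilon$-realised is at most

$$\min\Big\{1,\ \sum_{\rho=\rho_0}^{m+1}(\Gamma_0\varepsilon)^{\rho/\rho_0}\Big\}\le m\Gamma_0\varepsilon.$$

Put $n_0=12m^3WL$. Suppose that $\mathcal B$ holds and $N\ge n\ge n_0$. The path contains at least $n/(2L)$ disjoint blocks of $L$ consecutive, distinct states. On one of them, $f$ varies by at most $4WL/n$.

On this block $|p_\tau|\le4mWL/n$ for some $|\tau|\le2W$. By Lemma 4, some critical pattern is $(n_0/n)$-realised. Hence

$$\Pr(N\ge n)\le2^{-m}+m\Gamma_0n_0/n.$$

Since $N\le2^m$, summing over $n$ gives $\mathbb EN\le n_0+1+m(m+1)\Gamma_0n_0$. ∎

## 6. A numerical example

We illustrate (1) and the cancellation in Lemma 5 on the non-Euclidean distances of [13, Section 7]. Their squares, divided by 100, are

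$$D=\begin{pmatrix}0&1&4&4&16&16\\1&0&16&16&4&16\\4&16&0&16&16&4\\4&16&16&0&4&1\\16&4&16&4&0&16\\16&16&4&1&16&0\end{pmatrix}.$$

Here $\operatorname{tr}F=25$. The state with first cluster $\{1,2,3\}$ has cost 14. We take $\tau=11$, that is, we subtract 22 from every off-diagonal entry. The swaps $1\leftrightarrow4$ and $2\leftrightarrow5$ give four states with $\rho=3$ and $r=4$.

| first cluster | $J$ | $p_{11}$ | $\lambda$ |
|---|---|---|---|
| $\{1,2,3\}$ | 14 | $0$ | $+1$ |
| $\{2,3,4\}$ | 32 | $-27$ | $-1$ |
| $\{1,3,5\}$ | 23 | $-13.5$ | $-1$ |
| $\{3,4,5\}$ | 23 | $-13.5$ | $+1$ |

The last column solves (4), and

$$\sum\lambda_xp_{11}(x)=27=D_{15}+D_{24}-D_{12}-D_{45}.$$

The right-hand side contains neither $\tau$ nor the objects 3 and 6. The four states can have nearly equal cost only if this expression is nearly zero, however those two objects are placed.

## 7. Local search under Euclidean kernels

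**Theorem 1.** *Let $Y_1,\dots,Y_m\in[0,1]^d$ and $0<\sigma\le1$. Let $X_u=Y_u+\sigma g_u$, where the $g_u$ are independent standard Gaussian vectors, and let $D_{uv}=\|X_u-X_v\|^2$. Then, for every $q\ge1$,*

$$\mathbb E\,T_q(J)\le m^{O(q^3)}(d/\sigma)^{O(q)},\qquad \mathbb E\,T_1(\operatorname{cut})\le(md/\sigma)^{O(1)}.$$

Let $X$ be the $m\times d$ matrix with rows $X_u$, so that $F=HXX^TH$. The entries of $D$ are dependent, and we need a substitute for independence.

**Lemma 7.** *Let $R_1,\dots,R_t$ be linearly independent symmetric integer matrices, and let $d\ge4t$. Then the vector $(\langle R_i,XX^T\rangle)_{i\le t}$ has a density bounded by $(4\sigma^2)^{-t}$.*

*Proof.* For a real Gaussian variable $\xi$ of variance $\sigma^2$ and any mean,

$$|\mathbb E e^{i\mu\xi^2}|\le(1+4\sigma^4\mu^2)^{-1/4}.$$

Given $\theta\in\mathbb R^t$, diagonalise $R_\theta=\sum\theta_iR_i$, with eigenvalues $\mu_j$. The $d$ columns of $X$ are independent isotrop Gaussian vectors. So the characteristic function at $\theta$ has modulus at most

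$$\prod_j(1+4\sigma^4\mu_j^2)^{-d/4}\le(1+4\sigma^4\|R_\theta\|_F^2)^{-t}.$$

The Gram determinant of the $R_i$ is a positive integer. Hence Fourier inversion and a linear change of variables bound the density by

$$(2\pi)^{-t}\int_{\mathbb R^t}\frac{dz}{(1+4\sigma^4\|z\|^2)^{t}}\le\Big(\frac1{2\pi}\int_{\mathbb R}\frac{ds}{1+4\sigma^4s^2}\Big)^t=(4\sigma^2)^{-t}.\qquad∎$$

*Proof of Theorem 1.* For $J$, let $\Omega$ consist of all states. For the cut, take $q=2$ and

$$\Omega=\{x:m-2|x|\ne\pm2\}.$$

A single flip changes $m-2|x|$ by $\pm2$. So no two consecutive states of a strictly monotone 1-path lie outside $\Omega$. Deleting the states outside $\Omega$ leaves a 2-path in $\Omega$, and $T_1(\operatorname{cut})\le2N$ in the notation of Lemma 6.

Put $\rho_0=320q$ and $\Theta=md/\sigma$. Let $\mathcal B$ be the event that all entries of $X$ have absolute value at most $1+2md$. It fails with probability at most $2md\,e^{-2m^2d^2}\le2^{-m}$. We may take $W=4m^2d(1+2md)^2\le\Theta^{O(1)}$.

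Fix a critical pattern of affine rank $\rho$, and let $0<\varepsilon\le1$. We show that it is $\varepsilon$-realised with probability at most

$$\Theta^{O(\rho)}\varepsilon^{\rho/\rho_0}.\tag{5}$$

Lemma 6 with $\Gamma=\Theta^{O(q)}$ then gives the theorem.

*Case 1: $d\ge\rho/(40q)$.* Put $t=\lfloor\rho/(160q)\rfloor$. Then $\rho/\rho_0\le t\le d/4$. Take $t$ of the matrices of Lemma 5, and set

$$R_i=m^2HA_iH\quad\text{for }J,\qquad R_i=2\big(\operatorname{diag}(A_i\mathbf 1)-A_i\big)\quad\text{for the cut}.$$

These are integer matrices. They are linearly independent, by Lemma 1(1) in the first case and by inspection of the off-diagonal entries in the second.

The number $\langle R_i,XX^T\rangle$ equals $m^2\langle A_i,F\rangle$ or $\langle A_i,D\rangle$, respectively. If the pattern is $\varepsilon$-realised, all $t$ numbers have absolute value at most $m^{48}\varepsilon$. Lemma 7 gives (5).

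*Case 2: $d<\rho/(40q)$.* For a state $x$ of the trace, write $\delta=x-x_0$, $a=|x|$ and $b=m-a$. These are determined by the pattern. Put

$$\Delta=\sum_u\delta_uX_u,\qquad \eta=\sum_u\delta_u\|X_u\|^2.$$

Let $Z,Z'$ be the sums of the points in the two clusters of $x_0$, and let $Q,Q'$ be the sums of their squared norms. For $J$ we have

$$p_\tau(x)=\Big\|Z+\Delta-\frac am(Z+Z')\Big\|^2-\tau\frac{ab}m,$$

and for the cut

$$p_\tau(x)=b(Q+\eta)+a(Q'-\eta)-2(Z+\Delta)^T(Z'-\Delta)-\tau.$$

Suppose the pattern is $\varepsilon$-realised. The $2d+3$ parameters $(Z,Z',Q,Q',\tau)$ lie in $[-2W,2W]$. Round them towards zero to multiples of $\varepsilon$. There are at most $(5W/\varepsilon)^{2d+3}$ possible results. After rounding, the displayed expressions have absolute value at most $\varepsilon'=\Theta^{O(1)}\varepsilon$ at all states of the trace.

Now fix the rounded parameters as deterministic numbers, without conditioning on them. The expression for $x$ then depends only on the points $X_u$ with $\delta_u\ne0$. It is a quadratic polynomial in the first coordinate of any such point. Its leading coefficient is 1 for $J$. For the cut it is $\delta_u(b-a)+2$, a nonzero integer because $x\in\Omega$.

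The set on which such a polynomial has absolute value at most $\varepsilon'$ has length at most $2\sqrt{2\varepsilon'}$. Given all other coordinates, this event therefore has probability at most $2\sqrt{\varepsilon'}/\sigma$.

The support of the trace has at least $\rho-1$ elements, and each accepted state adds at most $q$ of them. So we can select $\lceil\rho/(2q)\rceil$ states, each of which moves a point that no earlier state has moved. That point does not occur in the expressions for the earlier states. Integrating from the last selected state to the first, the conditional probability bounds multiply.

A union bound over the rounded parameters gives

$$(5W/\varepsilon)^{2d+3}\big(2\sqrt{\varepsilon'}/\sigma\big)^{\lceil\rho/(2q)\rceil}\le\Theta^{O(\rho)}\varepsilon^{\rho/(4q)-(2d+3)}.$$

Since $2d+3\le5d<\rho/(8q)$, this implies (5). ∎

## 8. Local search under non-Euclidean kernels

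Nothing in Sections 4 and 5 required an embedding. We may therefore perturb the entries of $D$ directly.

**Theorem 2.** *Let the entries $D_{uv}$, $u<v$, be independent, with values in $[-1,1]$ and densities bounded by $\phi$. Let $f$ be $J$, $\operatorname{cut}$ or $x^TDx$. Then, for every $q\ge1$,*

$$\mathbb E\,T_q(f)\le\phi\,m^{O(q)}.$$

*Proof.* Take $\rho_0=64$ and $W=m^2$. Let $\Omega$ consist of all states, and let $\mathcal B$ be the sure event.

Fix a critical pattern of affine rank $\rho$, with the matrices $A_1,\dots,A_t$ of Lemma 5. Here $t=\lfloor\rho/32\rfloor\ge\rho/64$. Put $R_i=m^2HA_iH$ for $J$, and $R_i=A_i$ otherwise.

The $\langle R_i,D\rangle$ are integer linear forms in the entries of $D$, and they are linearly independent. For $J$ this follows from Lemma 1(1), because a matrix with zero row sums is determined by its off-diagonal entries.

If the pattern is $\varepsilon$-realised, each form has absolute value at most $2m^{48}\varepsilon$. For $J$ we use here that $\langle R_i,D\rangle=-2m^2\langle A_i,F\rangle$.

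Choose $t$ entries of $D$ on which the forms have a nonsingular coefficient matrix, and condition on the other entries. The determinant is a nonzero integer, so the joint density of the forms is at most $\phi^t$. Thus the pattern is $\varepsilon$-realised with probability at most

$$\min\{1,(4m^{48}\phi\varepsilon)^t\}\le(4m^{48}\phi\varepsilon)^{\rho/64}.$$

Since $\phi\ge1/2$, Lemma 6 applies with $\Gamma=4m^{48}\phi$. ∎

The exponent must grow linearly with $q$. For $q<m$, the states with $|x|=\lfloor q/2\rfloor$ are pairwise within distance $q$, and almost surely they have distinct cut weights. Sorting them by weight gives

$$T_q(\operatorname{cut})\ge\binom m{\lfloor q/2\rfloor}-1.$$

Theorem 2 also applies to network coordination games. In such a game each of $n$ players chooses one of $k$ strategies. Each pair of players receives a common payoff depending on their two choices, and each player seeks to maximise the sum of their own payoffs. On complete graphs, a polynomial smoothed bound was proved in [6] for constant $k$. We can remove that restriction.

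**Corollary.** *Suppose that all payoffs, for all pairs of players, are independent, lie in $[-1,1]$ and have densities bounded by $\phi$. Then the longest sequence of better responses has expected length at most $\phi(nk)^{O(1)}$.*

*Proof.* Encode a strategy profile by its indicator vector in $\{0,1\}^{nk}$, and put the payoffs into $D$. Entries joining two strategies of one player are never used, so we fill them with independent uniform variables on $[-1,1]$. A better response changes two coordinates and strictly increases $x^TDx$. Apply Theorem 2 with $q=2$. ∎

## 9. Concluding remarks

Questions 1–4 all have affirmative answers, for arbitrary initial partitions and pivot rules. The additive constant places the level sets of kernel-2-means on the same footing as those of a cut. The injectivity of Gower's transform ensures that the conditions obtained from a long, almost level walk remain independent.

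The results have three limitations. The exponents are large, and we have not optimised them. For squared Euclidean Max-Cut we treated single flips only. Finally, we prove nothing about Hartigan's method with three or more clusters, because the cost is then no longer a single ratio of quadratic forms and (1) is not available.
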